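# Optimal Acceleration of the Alternating Direction Method of Multipliers without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated ADMM of Kadkhodaie, Christakopoulou, Sanjabi and Banerjee (A2DM2) reduces the dual gap at the rate $O(1/N^2)$ when both objective terms are strongly convex. We show that neither term has to be strongly convex. It suffices that one block of the Lagrangian grows quadratically away from the solution. If the two blocks have growth constants $\mu_1,\mu_2\ge0$ and the initial multiplier is within distance $R$ of the solution, an explicit method has dual gap at most $\pi^2R^2/(8(\mu_1+\mu_2)N^2)$ after $N$ iterations. No deterministic method built on ADMM subproblems can improve the constant $\pi^2/8$. We then allow arbitrary convex growth functions and determine how many subproblems a given accuracy requires, up to a universal factor and an additive logarithmic term. In particular, growth of order $q>1$ gives the optimal rate $N^{-q/(q-1)}$, which is faster than $1/N^2$ for $q<2$.

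**Keywords**

Alternating Direction Method of Multipliers, Growth Conditions, Oracle Complexity

## 1. INTRODUCTION

Many large estimation problems consist of two convex terms that are easy to handle separately but are tied together by a linear equation:

$$\min_{x,y}\ f_1(x)+f_2(y)\quad\text{subject to}\quad Ax+By=c\in\mathbb R^m. \tag{1}$$

The Alternating Direction Method of Multipliers (ADMM) [2] exploits this structure by minimizing the augmented Lagrangian over one block of variables at a time. These minimizations, which we call *block solves*, dominate its cost. We ask how many of them are needed to reduce the dual gap $\Delta(\lambda)=D(\lambda^*)-D(\lambda)$, where

$$D(\lambda)=-f_1^*(A^T\lambda)-f_2^*(B^T\lambda)+\langle\lambda,c\rangle$$

and $\lambda^*$ maximizes $D$. Throughout, the initial multiplier satisfies $\|\lambda_0-\lambda^*\|\le R$.

In [6], Goldstein et al. obtained the rate $O(1/N^2)$ for ADMM with Nesterov extrapolation when both terms are strongly convex and one is quadratic. Kadkhodaie et al. [9] removed the quadratic assumption. If $\sigma_1,\sigma_2$ are the strong convexity moduli, $\mu_1=\sigma_1/\|A\|^2$ and $\mu_2=\sigma_2/\|B\|^2$, their Theorem 1 bounds the gap of A2DM2 by

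$$\frac{2R^2}{\tau(N+2)^2},\qquad\text{provided that the penalty satisfies }\tau^3\le\mu_1\mu_2^2. \tag{2}$$

One strongly convex term is now known to give the same order. This can be achieved with varying penalties [3, 14, 17], or with an accelerated proximal gradient method on the dual [1, 6]. The best method of the second kind is OptISTA [8], whose gap is asymptotic to $R^2/(\max(\mu_1,\mu_2)N^2)$.

These dual gap bounds rely on the smoothness of a conjugate function. If a block only grows quadratically away from the solution, its conjugate has a quadratic upper bound at $\lambda^*$ but may be nonsmooth arbitrarily close to $\lambda^*$. Goujaud et al. [7, Theorem 2.3] showed that subgradient methods cannot beat the order $1/N$ on such functions. Acceleration is therefore lost by methods that solve this block only with zero penalty, such as dual FISTA and dual OptISTA.

In a related work [18], Xu et al. used increasing penalties to reach *primal* accuracy $\epsilon$ in $\tilde O(\epsilon^{-(1-\theta)})$ ADMM iterations, under an error bound of exponent $\theta$ on the primal objective. Local linear rates are available when both the primal and the dual problems have quadratic growth; see, for example, [4]. We assume no growth of the dual.

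In this paper we replace strong convexity by growth at the solution and prove three results.

- Under quadratic growth with $\mu_1+\mu_2>0$, the gap after $N$ iterations is at most $\pi^2R^2/(8(\mu_1+\mu_2)N^2)$ (Theorem 1). This improves both the hypothesis and the leading constant of (2).
- Under a general growth function $\phi$, accuracy $\epsilon$ takes $O(H+J+1)$ block solves (Theorem 2). Here $H$ is of order $R\big(\int s\,(\epsilon+\phi(s))^{-2}ds\big)^{1/2}$ and $J$ counts the dyadic scales in the range of integration.
- The constant $\pi^2/8$ and the term $H$ are optimal (Theorem 3).

To our knowledge, these are the first optimal dual gap bounds for (1) under growth conditions alone.

Section 2 treats quadratic growth and Section 3 treats general growth. Section 4 contains the lower bounds, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendix.

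## 2. ACCELERATED ADMM UNDER QUADRATIC GROWTH

We first express both blocks in the constraint space. Let $\chi_1=1$, $\chi_2=-1$, and

$$\Phi_1(u)=\inf\{f_1(x):Ax=u\},\qquad \Phi_2(u)=\inf\{f_2(y):c-By=u\},$$

$$h_i(\lambda)=\sup_u\ \chi_i\langle\lambda,u\rangle-\Phi_i(u).$$

Then $D=-h_1-h_2$. We assume that $f_i$ and $\Phi_i$ are closed, proper and convex, and that the infima are attained when finite. The conditions on $\Phi_i$ hold, for instance, if $f_i$ is coercive or its matrix has full column rank.

A block solve with multiplier $p$, center $v$ and penalty $\gamma\ge0$ is

$$S_i(p,v,\gamma)=\operatorname*{argmin}_u\ \Phi_i(u)-\chi_i\langle p,u\rangle+\frac\gamma2\|u-v\|^2 .$$

For $i=1$ and $v=c-By$, this is the usual $x$-update of ADMM, reported as $Ax$. Our algorithms use $\gamma=0$ only when the objective is coercive, and any minimizer may then be taken. If $u=S_i(p,v,\gamma)$ and $\lambda=p-\chi_i\gamma(u-v)$, optimality gives

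$$\chi_i\lambda\in\partial\Phi_i(u),\qquad h_i(\lambda)=\chi_i\langle\lambda,u\rangle-\Phi_i(u). \tag{3}$$

Let $\phi_1,\phi_2:[0,\infty)\to[0,\infty)$ be convex with $\phi_i(0)=0$. We say that (1) has *growth* $(\phi_1,\phi_2)$ if there is a pair $(u^*,\lambda^*)$, with both $\Phi_i(u^*)$ finite, such that

$$\Phi_i(u)-\Phi_i(u^*)-\chi_i\langle\lambda^*,u-u^*\rangle\ge\phi_i(\|u-u^*\|)\qquad\text{for all }u\text{ and }i=1,2. \tag{4}$$

The radius $R$ always refers to this $\lambda^*$. For $\phi_1=\phi_2=0$, condition (4) says only that a saddle point exists. Under the assumptions of [9], it holds for every dual solution with $\phi_i(s)=\mu_is^2/2$ and the constants $\mu_i$ of (2). Unlike strong convexity, it compares $u$ with a single point.

In this section $\phi_i(s)=\mu_is^2/2$ and $\mu=\mu_1+\mu_2>0$. Label the blocks so that $\mu_1\ge\mu_2\ge0$. Write $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$.

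To define the parameters, let $n=2N$, $\theta=\pi/n$ and $T=\mu/\theta^2$. By the intermediate value theorem, there are $\beta\in[0,\theta/2]$ and $\alpha=\theta-\beta$ with $\mu_1\cos\alpha\tan\beta=\mu_2\sin\alpha$. Let $\rho_j=1$ for even $j$ and $\rho_j=\cos\alpha/\cos\beta$ for odd $j$, and set

$$t_j=\frac T2(1-\rho_j\cos j\theta),\quad a_j=t_j-t_{j-1},\quad C_j=\mu t_{j-1}+\mu_{i(j-1)}a_j,\quad \kappa_j=1-\frac{C_j}{\mu T}.$$

In particular, $t_0=0$ and $t_n=T$.

**Algorithm 1: Accelerated ADMM for quadratic growth**

*Require:* $\lambda_0$, $N$, $\mu_1$, $\mu_2$.

1. Set $u_0=S_1(\lambda_0,0,0)$, $z_0=\lambda_0$, $w_0=0$.
2. For $j=1,\dots,n-1$:
   - $p_j=\big(t_j\lambda_{j-1}+a_{j+1}z_{j-1}-(-1)^j\kappa_{j+1}w_{j-1}\big)/t_{j+1}$
   - $\gamma_j=(a_ja_{j+1}+\kappa_{j+1}C_j)/t_{j+1}$
   - $u_j=S_{i(j)}(p_j,u_{j-1},\gamma_j)$ and $d_j=u_j-u_{j-1}$
   - $\lambda_j=p_j-(-1)^j\gamma_jd_j$
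   - $z_j=z_{j-1}-(-1)^ja_jd_j$ and $w_j=w_{j-1}+C_jd_j$
3. Return $\lambda_{n-1}$.

The method solves each block $N$ times, exactly as $N$ iterations of ADMM do, and stores a fixed number of vectors. A2DM2 needs a third solve in every iteration.

**Theorem 1.** *Suppose that (4) holds with $\phi_i(s)=\mu_is^2/2$, where $\mu_i\ge0$ and $\mu_1+\mu_2>0$. For every $N\ge1$, the output of Algorithm 1 satisfies*

$$D(\lambda^*)-D(\lambda_{2N-1})\le\frac{\pi^2\|\lambda_0-\lambda^*\|^2}{8(\mu_1+\mu_2)N^2}. \tag{5}$$

*Proof.* The argument follows the constructive approach of [5] and the weighted last-iterate arguments of [7, 19], in which iterates are chosen to cancel the cross terms of a sum of inequalities. We need one property of the parameters.

**Lemma 1.** *For $1\le j\le n$, the numbers $a_j,C_j,\kappa_j$ are positive and $a_j^2\le\kappa_jC_j$.*

In particular, all penalties $\gamma_j$ are positive. Let $u_n$ be an arbitrary point of $\operatorname{dom}\Phi_1$, and define $d_n,z_n$ by the formulas of the algorithm. Introduce the affine functions

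$$\ell_j(\lambda)=(-1)^j\langle\lambda,u_j\rangle-\Phi_{i(j)}(u_j),\qquad M_j=\ell_j+\ell_{j-1}+D(\lambda^*).$$

We have $\ell_j\le h_{i(j)}$, and by (3) equality holds at $\lambda_j$ for $j<n$. Since $\ell_j$ and $\ell_{j-2}$ belong to the same block,

$$M_j(\lambda_{j-2})\le M_{j-1}(\lambda_{j-2})\qquad(2\le j\le n). \tag{6}$$

The growth condition gives

$$M_j(\lambda^*)\le-\frac{\mu_{i(j)}}2\|u_j-u^*\|^2-\frac{\mu_{i(j-1)}}2\|u_{j-1}-u^*\|^2. \tag{7}$$

The updates imply, for $1\le j\le n$,

$$t_j\lambda_{j-1}=t_{j-1}\lambda_{j-2}+a_jz_{j-1}+(-1)^j\kappa_jw_{j-1},$$

where terms with coefficient $t_0=0$ are omitted. As $M_j$ has gradient $(-1)^jd_j$, it follows that

$$\begin{aligned}t_jM_j(\lambda_{j-1})={}&t_{j-1}M_j(\lambda_{j-2})+a_jM_j(\lambda^*)+\kappa_j\langle d_j,w_{j-1}\rangle\\&+\tfrac12\big(\|z_{j-1}-\lambda^*\|^2-\|z_j-\lambda^*\|^2+a_j^2\|d_j\|^2\big).\end{aligned}$$

Put $\omega_k=\mu_{i(k)}(a_k+a_{k+1})$, with $a_0=a_{n+1}=0$. Summing over $j$ and using (6) and (7) yields

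$$2TM_n(\lambda_{n-1})\le\|\lambda_0-\lambda^*\|^2+\sum_{j=1}^n\big(a_j^2\|d_j\|^2+2\kappa_j\langle d_j,w_{j-1}\rangle\big)-\sum_{k=0}^n\omega_k\|u_k-u^*\|^2. \tag{8}$$

Observe that $\sum_{k<j}\omega_k=C_j$ and $\sum_k\omega_k=\mu T$. A weighted sum of squared distances is smallest at the weighted mean, so

$$\sum_k\omega_k\|u_k-u^*\|^2\ge\frac1{\mu T}\sum_{k<l}\omega_k\omega_l\|u_l-u_k\|^2=\sum_{j=1}^n\big(\kappa_jC_j\|d_j\|^2+2\kappa_j\langle d_j,w_{j-1}\rangle\big).$$

The equality follows by expanding $u_l-u_k=\sum_{k<j\le l}d_j$ and using $w_{j-1}=\sum_{k<j}C_kd_k$. By Lemma 1, the right side of (8) is therefore at most $\|\lambda_0-\lambda^*\|^2$.

The supremum of $M_n(\lambda_{n-1})$ over $u_n$ is $\Delta(\lambda_{n-1})$. Since $2T=8\mu N^2/\pi^2$, this proves (5). □

For strongly convex problems, $(\mu_1\mu_2^2)^{1/3}\le4^{1/3}\mu/3$ under either labeling of the blocks. The leading constant of (2) is thus at least $3.77/\mu$, while that of (5) is below $1.24/\mu$. The constant of (5) is also smaller than that of OptISTA when $\mu_2/\mu_1>\pi^2/8-1\approx0.234$. For more unbalanced moduli, OptISTA has the smaller constant, but it requires strong convexity.

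## 3. ACCELERATED ADMM UNDER GENERAL GROWTH

### 3.1 The Complexity Measure

Let $\phi=\max(\phi_1,\phi_2)$, and assume that $\phi(s)>2Rs$ for some $s$. This holds for every superlinear $\phi$. Given $\epsilon>0$, define $s_0$ by $\phi(s_0)=\epsilon$, and let

$$s_k=2^ks_0,\qquad r_k=\frac{\phi(s_k)}{s_k},\qquad J=\min\{k\ge0:r_k>2R\},\qquad H=R\Big(\sum_{k=0}^Jr_k^{-2}\Big)^{1/2}.$$

The quantity $H$ is equivalent to the integral in the introduction. Indeed, splitting the range of integration at the points $s_k$ gives

$$\frac3{32}H^2\le R^2\int_0^{s_J}\frac{s\,ds}{(\epsilon+\phi(s))^2}\le2H^2 .$$

Let $i_k$ be a block with $\phi_{i_k}(s_k)=\phi(s_k)$. By convexity,

$$\phi_{i_k}(s)\ge r_ks\ \text{ for }s\ge s_k,\qquad \phi_{i_k}(s)\ge r_k(s-s_k)\ \text{ for all }s\ge0. \tag{9}$$

For a center $\hat u$, write $\hat h_i=h_i-\chi_i\langle\hat u,\cdot\rangle$, so that $\hat h_1+\hat h_2=-D$. By (3), one block solve evaluates

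$$\operatorname{prox}_{\gamma\hat h_i}(p)=p-\chi_i\gamma\big(S_i(p,\hat u,\gamma)-\hat u\big).$$

### 3.2 The Two-Phase Algorithm

The first phase descends through the scales $s_k$ to find a center near $u^*$. At each scale it runs the Halpern iteration [10, 11] on the Peaceman–Rachford operator. It also maintains an affine function $E$ whose value at the unknown $\lambda^*$ bounds the scaled error of the center. A long stage then produces a deep cut on $\lambda^*$, so all stages share the single budget $R^2$.

**Algorithm 2: Locating the primal solution**

1. Set $\hat u=S_{i_J}(\lambda_0,0,0)$, $p=\lambda_0$, and $E\equiv2^{2-J}R$.
2. For $k=J-1,\dots,0$:
   - Set $\gamma=4^{-k}R/s_0$ and $w_1=p$.
   - For $l=1,2,\dots$, compute
     $$u^1=S_1(w_l,\hat u,\gamma),\qquad u^2=S_2\big(w_l-2\gamma(u^1-\hat u),\hat u,\gamma\big),$$
     $$g_l=\gamma(u^1-u^2),\qquad w_{l+1}=\frac{p+l(w_l-2g_l)}{l+1}.$$
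     Stop at the first index $l=K$ with $\|g_K\|\le r_k/8$.
   - With the current $p$ and $E$, define $Q_l(\lambda)=\langle g_l,p-\lambda\rangle+\|g_l\|E(\lambda)$.
   - Set $\hat u\leftarrow u^{i_k}$ and $E\leftarrow2^{2-k}R+4Q_K/r_k$.
   - If $K\ge2$, replace $p$ by its projection onto $\{\lambda:Q_{K-1}(\lambda)\ge(K-1)\|g_{K-1}\|^2\}$.
3. Return $\hat u$.

The second phase fixes $\hat u$ and keeps one multiplier $\lambda^i$ per block. It climbs back through the scales and forces the two multipliers together. Its basic step is an accelerated proximal gradient step on a smoothed dual, as in [13, 15]. The new ingredient is the rule that adapts the weight $a$ to the observed residual $\zeta$.

Let $i'$ denote the block other than $i$. The operation $\mathrm{Step}(i,a)$ sets $t_+=t+a$ and $\gamma=a^2/t_+$, and updates the state $(t,\lambda^1,\lambda^2,z,\zeta)$ by

$$\lambda^i_+=\operatorname{prox}_{\gamma\hat h_i}\Big(\frac{t\lambda^{i'}+az}{t_+}\Big),\qquad \lambda^{i'}_+=\operatorname{prox}_{\gamma\hat h_{i'}}(\lambda^i_+),$$

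$$z_+=\frac{t_+\lambda^{i'}_+-t\lambda^{i'}}a,\qquad \zeta_+=\frac{t_+}a\|\lambda^1_+-\lambda^2_+\|.$$

**Algorithm 3: Recovering the multiplier**

1. Let $\bar a_k=4^{-k}R/(100s_0)$. Set $t=\zeta=0$, $z=\lambda^1=\lambda^2=\lambda_0$, and $a=\bar a_0$.
2. Perform $\mathrm{Step}(i_0,a)$ a total of $\lceil100R/r_0\rceil$ times.
3. For $k=0,\dots,J-1$, repeat the following two operations until $a=\bar a_{k+1}$:
   - $a\leftarrow\max\{\bar a_{k+1},\ a\zeta/(\zeta+r_k/2)\}$
   - $\mathrm{Step}(i_k,a)$
4. Return $\lambda_{\rm out}=\lambda^{i'}$, where $i=i_J$.

### 3.3 Computational Complexity

**Theorem 2.** *Suppose that (4) holds, that $\|\lambda_0-\lambda^*\|\le R$, and that $J$ is finite. Then Algorithm 2 followed by Algorithm 3 returns a multiplier with $\Delta(\lambda_{\rm out})\le\epsilon$ after at most $444H+4J+3$ block solves.*

*Proof.* Each phase has its own guarantee.

**Lemma 2.** *Algorithm 2 makes at most $224H+2J+1$ block solves, and its output satisfies $\|\hat u-u^*\|\le4s_0$.*

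**Lemma 3.** *If $\|\hat u-u^*\|\le4s_0$, Algorithm 3 makes at most $220H+2J+2$ block solves, and $\Delta(\lambda_{\rm out})\le\epsilon$.*

Lemma 2 supplies the hypothesis of Lemma 3. Adding the two counts gives the theorem. □

## 4. LOWER BOUNDS

A *deterministic block method* knows $\lambda_0,R,\phi_1,\phi_2$ and the constraint data. It adaptively chooses queries $(i,p,v,\gamma)$, with arbitrary $p,v\in\mathbb R^m$ and $\gamma\ge0$. It receives the least-norm minimizer $u=S_i(p,v,\gamma)$ and the value $\Phi_i(u)$, or is told that no minimizer exists. Finally it outputs any multiplier. We impose no span condition and no order on the blocks. The worst case is taken over instances satisfying (4) and $\|\lambda_0-\lambda^*\|\le R$, in sufficiently large dimension.

**Theorem 3.** *Every deterministic block method obeys the following bounds.*

*(a) Let $\phi_i(s)=\mu_is^2/2$ with $\mu=\mu_1+\mu_2>0$. After $2N$ block solves, the worst-case dual gap is at least*

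$$\big(1-O(N^{-1/3})\big)\frac{\pi^2R^2}{8\mu N^2}.$$

*(b) For growth functions as in Section 3.1, guaranteeing $\Delta\le\epsilon$ requires more than $H/5-J-1$ block solves.*

Thus Theorem 1 is asymptotically exact. Theorem 2 is optimal up to a universal factor whenever $H\ge10(J+1)$.

*Proof.* We use a resisting oracle [12] and a chain whose links alternate between two functions, as in [16]. The following lemma fits such a chain to prescribed growth functions.

**Lemma 4.** *Let $X_1,\dots,X_n>0$ satisfy $\sum_jX_j^2\le R^2$. Let $U_j,V_j\ge0$ for $0\le j\le n$, with $U_0=V_n=0$, and put*

$$Y_j=\sum_{k=1}^j\frac{(U_k+U_{k-1})^2}{X_k^2},\qquad Z_j=\sum_{k=j+1}^n\frac{(V_k+V_{k-1})^2}{X_k^2}.$$

*Suppose that, for some $\epsilon_1,\epsilon_2\ge0$ and all $0\le j\le n$,*

$$V_j\ge\phi_{i(j)}\big(\sqrt{Z_j}\big),\qquad U_j+V_j\ge\epsilon_{i(j)}+\phi_{i(j)}\big(\sqrt{Y_j+Z_j}\big). \tag{10}$$

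*Then every deterministic block method making at most $n-1$ solves has gap at least $\epsilon_1+\epsilon_2$ on some instance with $m=2n$.*

For (a), take $n=2N+1$, $\eta=n^{-1/3}$, $\vartheta=\pi/2-\eta$, $\delta=\vartheta/n$ and $\omega=2R^2\delta/(\mu n)$. Set

$$X_j=\frac R{\sqrt n},\qquad U_j=\frac{\mu_{i(j)}}\mu\,\omega\tan(j\delta),\qquad V_j=\frac{\mu_{i(j)}}\mu\,\omega\tan((n-j)\delta).$$

Since $\tan\vartheta\le1/\eta$ and $\tan^2$ is convex, we have $\delta\tan^2(j\delta)\le\eta j\delta$. Comparison with an integral then gives

$$\delta\sum_{k=1}^j\tan^2(k\delta)\le\tan(j\delta)-j\delta+\delta\tan^2(j\delta)\le\tan(j\delta)-(1-\eta)j\delta .$$

Also $U_k+U_{k-1}\le\omega\tan(k\delta)$ and $V_k+V_{k-1}\le\omega\tan((n-k+1)\delta)$. Therefore

$$\frac\mu2Y_j\le\omega\big[\tan(j\delta)-(1-\eta)j\delta\big],\qquad \frac\mu2Z_j\le\omega\big[\tan((n-j)\delta)-(1-\eta)(n-j)\delta\big].$$

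Multiplying by $\mu_{i(j)}/\mu$ shows that (10) holds with $\epsilon_i=(\mu_i/\mu)(1-\eta)\omega\vartheta$. The resulting gap is $2(1-\eta)\vartheta^2R^2/(\mu n^2)$, which proves (a).

For (b), let $n_k=\lfloor R^2/(5Hr_k^2)\rfloor$ and $n=\sum_{k=0}^Jn_k$. Then $n>H/5-J-1$, and we may assume $n\ge1$. Put $\varrho_0=0$, and let $\varrho_1<\dots<\varrho_n$ list the numbers

$$s_k\sqrt{\frac14+\frac{3l}{4n_k}},\qquad 0\le k\le J,\quad1\le l\le n_k.$$

Choose $\epsilon_1=0$, $\epsilon_2=2\epsilon$, $V_j=0$, and

$$U_j=\epsilon_{i(j)}+\phi_{i(j)}(\varrho_j),\qquad X_j=\frac{U_j+U_{j-1}}{\sqrt{\varrho_j^2-\varrho_{j-1}^2}}.$$

Then $Y_j=\varrho_j^2$ and $Z_j=0$, so (10) holds. If $\varrho_j$ belongs to scale $k$, then $U_j+U_{j-1}\le4\phi(s_k)$ and $\varrho_j^2-\varrho_{j-1}^2\ge3s_k^2/(4n_k)$. Hence

$$\sum_jX_j^2\le\frac{64}3\sum_kn_k^2r_k^2\le\frac{64}{75}R^2.$$

By Lemma 4, fewer than $n$ solves leave a gap of at least $2\epsilon$. □

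## 5. EXAMPLES

**Norm constraints.** Let $A=I$, let $f_1$ be the indicator of the ball $\|x\|\le\varrho$, and suppose that there is a saddle point with $\lambda^*\ne0$. Then $x^*=\varrho\lambda^*/\|\lambda^*\|$, and every $x$ in the ball satisfies

$$\|x-x^*\|^2\le2\langle x^*,x^*-x\rangle .$$

So Theorem 1 applies with $\mu_2=0$ and any $0<\mu_1\le\|\lambda^*\|/\varrho$. For basis pursuit denoising, take $f_2=\|\cdot\|_1$, unit columns in $B$, and $\|c\|>\varrho$. Then $y^*\ne0$, so $\|\lambda^*\|\ge\|B^T\lambda^*\|_\infty=1$, and $\mu_1=1/\varrho$ is valid. Neither term is strongly convex.

**Power growth.** Let $\phi(s)=\sigma s^q$ with $q>1$ fixed. The slopes $r_k$ grow geometrically and $J=O(\log(1/\epsilon))$. By Theorems 2 and 3, the optimal number of solves as $\epsilon\to0$ is

$$\Theta\big(R\,\sigma^{-1/q}\epsilon^{-(q-1)/q}\big).$$

The exponent agrees with the primal bound of [18] for $\theta=1/q$. Here it holds for the dual gap, has no logarithmic factor, and is optimal.

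**Elastic net regularizer.** The dirty model in [9] has $B=I$ and $f_2(y)=\mu(\|y\|_1+\frac12\|y\|^2)$. If $\|\lambda^*\|_\infty\le\mu-r$ for some $r>0$, then $y^*=0$ and (4) holds with $\phi_1=0$ and $\phi_2(s)=rs+\mu s^2/2$. For $r\le R$ and $\epsilon\le r^2/(2\mu)$, this growth gives

$$H=\Theta\Big(\frac Rr\sqrt{\log\frac{r^2}{\mu\epsilon}}\Big),\qquad J=O\Big(\log\frac{Rr}{\mu\epsilon}\Big).$$

The ratio $R/r$ thus multiplies only the square root of the logarithm of the accuracy.

## 6. CONCLUSIONS

Acceleration of the dual gap does not require strong convexity. Quadratic growth of one block gives the rate $1/N^2$, the growth constants of the two blocks add, and the optimal leading constant is $\pi^2/8$. For general growth, the complexity is governed by a single integral of the growth function.

The methods need some advance information. Algorithm 1 uses the horizon and lower bounds on $\mu_1,\mu_2$, while the two-phase method uses $\epsilon$, $R$ and the growth functions. We have not treated randomized methods, and the bounds of Theorems 2 and 3 need not match when $J+1$ is comparable to $H$ or larger.

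## APPENDIX

### Proof of Lemma 1

Put $l_1=\sin\alpha$, $l_2=\cos\alpha\tan\beta$ and $l=l_1+l_2$. The choice of $\beta$ gives $l_i=l\mu_i/\mu$. Moreover,

$$0<l=\frac{\sin\theta}{\cos\beta}\le2\sin\frac\theta2\le\theta.$$

Let $\psi_j=(j-1)\theta+\alpha$ for odd $j$ and $\psi_j=(j-1)\theta+\beta$ for even $j$. Then $0<\psi_j<\pi$. For both parities, the addition formulas give

$$\rho_{j-1}\cos((j-1)\theta)=\cos\alpha\cos\psi_j+l_{i(j-1)}\sin\psi_j,\qquad \rho_j\cos(j\theta)=\cos\alpha\cos\psi_j-l_{i(j)}\sin\psi_j.$$

Consequently,

$$a_j=\frac{Tl}2\sin\psi_j,\qquad C_j=\frac{\mu T}2(1-\cos\alpha\cos\psi_j),\qquad\kappa_j=\frac12(1+\cos\alpha\cos\psi_j).$$

All three are positive. Since $Tl^2\le\mu$, we obtain $\kappa_jC_j\ge\frac{\mu T}4\sin^2\psi_j\ge a_j^2$. □

### Proof of Lemma 2

By (3) and (4), the pair $(u,\lambda)$ produced by a block solve satisfies

$$\chi_i\langle\lambda-\lambda^*,u-u^*\rangle\ge\phi_i(\|u-u^*\|). \tag{11}$$

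*The inner iteration.* Fix a stage and put $w^*=\lambda^*+\gamma(u^*-\hat u)$. The two solves at step $l$ have multipliers $\lambda^1=w_l-\gamma(u^1-\hat u)$ and $\lambda^2=\lambda^1-g_l$. Adding (11) for both blocks and multiplying by $\gamma$ gives

$$\langle g_l,w_l-w^*\rangle\ge\|g_l\|^2+\gamma\sum_{i=1}^2\phi_i(\|u^i-u^*\|). \tag{12}$$

Next we recall the estimate behind [10, 11]. The map $w_l\mapsto w_l-2g_l$ is the composition of the two reflections $2\operatorname{prox}_{\gamma\hat h_i}-I$, so it is nonexpansive. Hence

$$\langle g_{l+1}-g_l,w_{l+1}-w_l\rangle\ge\|g_{l+1}-g_l\|^2.$$

The update can be written in two ways:

$$w_{l+1}-w_l=\frac{p-w_{l+1}}l-2g_l=\frac{p-w_l-2lg_l}{l+1}.$$

Use the first form against $g_{l+1}$ and the second against $g_l$. Then $\Gamma_l=\langle g_l,p-w_l\rangle-(l-1)\|g_l\|^2$ satisfies $\Gamma_{l+1}/l\ge\Gamma_l/(l+1)$. As $\Gamma_1=0$, every $\Gamma_l$ is nonnegative. Adding this to (12) gives

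$$l\|g_l\|^2+\gamma\phi_{i_k}(\|u^{i_k}-u^*\|)\le\langle g_l,p-w^*\rangle. \tag{13}$$

In particular $\|g_l\|\le\|p-w^*\|/l$, so the stage terminates.

*The invariant.* We claim that at the start of stage $k$, and at termination with $k=-1$,

$$4^{-k}\frac R{s_0}\|\hat u-u^*\|\le E(\lambda^*),\qquad\|\nabla E\|\le1. \tag{14}$$

The initial solve is coercive by (4) and (9). By (11), its error $s=\|\hat u-u^*\|$ satisfies $\phi_{i_J}(s)\le Rs$. So $s\le s_J$, which is (14) for $k=J-1$.

If (14) holds at stage $k$, the right side of (13) is at most $Q_l(\lambda^*)$. Taking $l=K$ and using (9),

$$\gamma\|u^{i_k}-u^*\|\le2^{-k}R+Q_K(\lambda^*)/r_k.$$

Multiplication by 4 gives the first part of (14) for $k-1$. The second part follows from $\|\nabla Q_K\|\le2\|g_K\|\le r_k/4$.

*The count.* Let $K_k$ be the length of stage $k$, and let $\delta_k$ be the distance that $p$ moves in it. By (13) with $l=K_k-1$, the set onto which $p$ is projected contains $\lambda^*$. Thus $\sum_k\delta_k^2\le R^2$, and $\|p-\lambda^*\|\le R$ throughout.

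Let $b_k=\max\{E(p),0\}$ at the start of stage $k$, with $b_{-1}$ its final value, and put $b_J=\delta_J=0$. The update of $E$ gives

$$b_{k-1}\le2^{2-k}R+\tfrac12b_k+\delta_k\qquad(0\le k\le J).$$

Taking Euclidean norms of these sequences yields $\|b\|\le2(8/\sqrt3+1)R\le12R$.

If $K_k\ge2$, write $g=g_{K_k-1}$. The projected point $p_+$ satisfies

$$(K_k-1)\|g\|^2\le Q_{K_k-1}(p_+)\le\|g\|(b_k+2\delta_k),$$

and $\|g\|>r_k/8$. So in all cases $(K_k-1)r_k\le8(b_k+2\delta_k)$. The sequence $((K_k-1)r_k)_k$ therefore has norm at most $112R$, and Cauchy–Schwarz gives $\sum_k(K_k-1)\le112H$. The number of solves is $1+2\sum_kK_k\le224H+2J+1$.

Finally, (14) with $k=-1$ gives $4R\|\hat u-u^*\|/s_0\le b_{-1}+R\le13R$. □

### Proof of Lemma 3

Define the potential

$$\Psi=t\big(\hat h_1(\lambda^1)+\hat h_2(\lambda^2)+D(\lambda^*)\big)+\tfrac12\|z-\lambda^*\|^2+\tfrac12\zeta^2,$$

where the first term is zero when $t=0$. Initially $\Psi\le R^2/2$.

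*One step.* Consider $\mathrm{Step}(i,a)$ and any vector $\xi$. Put

$$q=\frac{t\lambda^{i'}+az}{t_+},\qquad\nu=\frac{t\lambda^i+a(\lambda^*+\xi)}{t_+},\qquad\nu'=\frac{t\lambda^{i'}+a\lambda^*}{t_+}.$$

The subgradient inequalities at the two proximal points give

$$\begin{aligned}&2\gamma\big[\hat h_i(\lambda^i_+)+\hat h_{i'}(\lambda^{i'}_+)-\hat h_i(\nu)-\hat h_{i'}(\nu')\big]\\&\quad\le2\langle q-\lambda^i_+,\lambda^i_+-\nu\rangle+2\langle\lambda^i_+-\lambda^{i'}_+,\lambda^{i'}_+-\nu'\rangle\\&\quad\le\|q-\nu'\|^2-\|\lambda^{i'}_+-\nu'\|^2-\|\lambda^1_+-\lambda^2_+\|^2+\|\nu-\nu'\|^2.\end{aligned}$$

The last line uses $2\langle q-\lambda^i_+,\nu'-\nu\rangle\le\|q-\lambda^i_+\|^2+\|\nu-\nu'\|^2$. Multiply by $t_+^2/(2a^2)$ and apply convexity at $\nu$ and $\nu'$ to obtain

$$\Psi_+\le\Psi-\tfrac12\zeta^2+\tfrac12\Big\|\frac ta(\lambda^i-\lambda^{i'})+\xi\Big\|^2+a\big(\hat h_i(\lambda^*+\xi)-\hat h_i(\lambda^*)\big). \tag{15}$$

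In line 2 of the algorithm the weight is constant, so $\xi=0$ gives $\Psi_+\le\Psi$.

At level $k$ of line 3, the weight rule ensures $(t/a)\|\lambda^1-\lambda^2\|\le\zeta+r_k/2$. For $\|\xi\|\le r_k$, (4) and (9) imply

$$\hat h_{i_k}(\lambda^*+\xi)-\hat h_{i_k}(\lambda^*)\le\sup_{s\ge0}\big[r_k(s+4s_0)-\phi_{i_k}(s)\big]\le5r_ks_k.$$

Choose $\xi$ in this ball to minimize the squared norm in (15). Since $a\le\bar a_k$,

$$\Psi_+\le\Psi-\tfrac12\big[\zeta^2-\max(\zeta-r_k/2,0)^2\big]+2^{-k}Rr_k/20. \tag{16}$$

*The count.* Consider any moment of the run. Let $L_k$ be the number of steps taken so far at level $k$ with $a>\bar a_{k+1}$. Each level has at most one further step.

Over these $L_k$ steps, with $\zeta$ taken before each step, the product of the factors $1+r_k/(2\zeta)$ is less than 4. Hence $\sum r_k/(2\zeta)<3$. Each such $\zeta$ therefore exceeds $r_k/6$, and Cauchy–Schwarz gives $\sum\zeta\ge L_k^2r_k/6$. For $\zeta\ge r_k/6$, the subtracted term in (16) is at least $\zeta r_k/12$. So these steps subtract at least $L_k^2r_k^2/72$ in total.

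Put $X^2=\sum_kL_k^2r_k^2$. Since $r_k\le2R$ for $k<J$, the last terms of (16) sum to at most

$$\frac R{20}\sum_{k<J}2^{-k}(L_k+1)r_k\le0.06RX+0.2R^2.$$

Consequently,

$$\Psi\le0.7R^2+0.06RX-X^2/72\le0.8R^2. \tag{17}$$

For a lower bound, note that $\chi_i(u^*-\hat u)\in\partial\hat h_i(\lambda^*)$. The first term of $\Psi$ is thus at least $-4s_0t\|\lambda^1-\lambda^2\|\ge-0.04R\zeta$. Hence

$$\tfrac12\|z-\lambda^*\|^2+\tfrac12(\zeta-0.04R)^2\le\Psi+0.0008R^2. \tag{18}$$

Together, (17) and (18) show that at all times

$$X\le10R,\qquad\|z-\lambda^*\|\le1.5R,\qquad\zeta\le1.5R.$$

So every level terminates, and $\sum_kL_k\le10H$. The number of solves is at most

$$2\lceil100R/r_0\rceil+20H+2J\le220H+2J+2.$$

*The output.* Each step satisfies

$$t_+(\lambda^{i'}_+-\lambda^*)=t(\lambda^{i'}-\lambda^*)+a(z_+-\lambda^*).$$

The roles of the blocks change only on passing from $i_{k-1}$ to $i_k$, for $1\le k\le J$. At that moment $t\|\lambda^1-\lambda^2\|=\bar a_k\zeta\le1.5R\bar a_k$. Since $\sum_{k\ge1}\bar a_k=\bar a_0/3\le t/3$, we conclude that $\|\lambda_{\rm out}-\lambda^*\|\le1.5R+0.5R=2R$.

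Let $i=i_J$. By (4), (9) and $r_J>2R$, a point with $\|u-u^*\|>s_J$ gives a smaller value than $u^*$ in the supremum defining $h_i(\lambda_{\rm out})$. This supremum may therefore be restricted to $\|u-\hat u\|\le5s_J$, and so

$$\hat h_i(\lambda_{\rm out})\le\hat h_i(\lambda^i)+5s_J\|\lambda^1-\lambda^2\|.$$

It follows that $t\Delta(\lambda_{\rm out})\le\Psi+5s_J\bar a_J\zeta\le R^2$. Line 2 ensures $t\ge R^2/(r_0s_0)=R^2/\epsilon$, which finishes the proof. □

### Proof of Lemma 4

*The instance.* Take $\lambda_0=0$, $A=I$, $B=-I$ and $c=0$, so that $f_i=\Phi_i$. Let $e_1,\dots,e_n\in\mathbb R^{2n}$ be orthonormal vectors, to be chosen below. Let $P_j$ project onto the span of the first $j$ of them, with $P_0=0$. Define

$$\lambda^*=-\sum_k(-1)^kX_ke_k,\qquad u^*=\sum_k\frac{V_k+V_{k-1}}{X_k}e_k,\qquad \tilde u=u^*+\sum_k\frac{U_k+U_{k-1}}{X_k}e_k,$$

$$G_i(u)=\chi_i\langle\lambda^*,u-u^*\rangle+\phi_i(\|u-u^*\|).$$

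On the span of $e_1,\dots,e_n$, set

$$\Phi_i(u)=\max\{G_i(P_ju):\ 0\le j\le n,\ \ i(j)=i\text{ or }j=n\},$$

and let $\Phi_i=+\infty$ elsewhere. These functions are closed, proper and convex. Whenever $i(j)=i$,

$$\Phi_i(P_ju)=\max_{k\le j,\ i(k)=i}G_i(P_ku)\le\Phi_i(u). \tag{19}$$

The inner products with $\lambda^*$ telescope, and (10) gives

$$G_{i(j)}(P_ju^*)=-V_j+\phi_{i(j)}\big(\sqrt{Z_j}\big)\le0,$$

$$G_{i(j)}(P_j\tilde u)=-U_j-V_j+\phi_{i(j)}\big(\sqrt{Y_j+Z_j}\big)\le-\epsilon_{i(j)}.$$

The first inequality and $G_i(u^*)=0$ show that $\Phi_i(u^*)=0$. Since $\Phi_i\ge G_i$, condition (4) holds. Also $D(\lambda^*)=0$ and $\|\lambda^*\|\le R$. The second inequality and (19) show that $\Phi_{i(j)}(P_j\tilde u)\le-\epsilon_{i(j)}$.

*The oracle.* We may assume that the method makes exactly $n-1$ queries. A query $(i,p,v,\gamma)$ minimizes

$$\Phi_i(u)-\langle q,u\rangle+\frac\gamma2\|u\|^2,\qquad q=\chi_ip+\gamma v.$$

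After receiving query $l$, choose $e_l$ orthogonal to $e_1,\dots,e_{l-1}$ and to the vectors $q$ of the first $l$ queries. After receiving the output $\lambda$, choose $e_n$ orthogonal to all the earlier vectors and to $\lambda$. Dimension $2n$ permits these choices.

For query $l$, take $j\in\{l-1,l\}$ with $i(j)=i$. Its vector $q$ is orthogonal to $e_{j+1},\dots,e_n$. By (19), replacing $u\in\operatorname{dom}\Phi_i$ by $P_ju$ increases neither the objective nor the norm. So a minimizer exists exactly when one exists on the span of $e_1,\dots,e_j$, and the least-norm minimizer lies in that span. There $\Phi_i$ is a fixed function of the coordinates. The answer can therefore be given before the later vectors are chosen, and it is consistent with the final instance.

*The gap.* Since $\lambda\perp e_n$, we have $\langle\lambda,P_n\tilde u\rangle=\langle\lambda,P_{n-1}\tilde u\rangle$. Hence

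$$\Delta(\lambda)=h_1(\lambda)+h_2(\lambda)\ge\sum_{j=n-1}^n\big[(-1)^j\langle\lambda,P_j\tilde u\rangle-\Phi_{i(j)}(P_j\tilde u)\big]\ge\epsilon_1+\epsilon_2.\qquad\square$$
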